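\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tow}{\mathrm{tow}}

\begin{document}
\title{\Large\bf MODEL SELECTION UNDER STRUCTURAL CONSTRAINTS WITH NON-GAUSSIAN NOISE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Gaussian noise, the risk of model selection under structural constraints is governed by the number of admissible models. We ask what replaces this number for other noise distributions, and whether penalized least squares remains minimax. In the sequence model with an arbitrary family of admissible models, we show that the best maximal risk attainable by any complexity penalty is, within absolute constants, the expected largest noise energy on an admissible model. We then compare it with the minimax risk. For symmetric unimodal noise with regular tails, the two have the same order for all families if and only if the noise is sub-Gaussian. For Laplace noise, logistic noise and all densities proportional to $\exp(-|x|^\alpha)$ with $\alpha<2$, their worst ratio over families of models of size at most $k$ has the exact order $\log^*k$, the iterated logarithm. For Student noise its order lies between $\ln k/\ln\ln k$ and $\ln k$.
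\end{abstract}

\section{Introduction}\label{sec:intr}
Suppose that we observe
\begin{equation}\label{eq:model}
y_j=\beta_j+\epsilon_j,\qquad j=1,\ldots,p,
\end{equation}
where the errors $\epsilon_j$ are independent with a known density $f$, mean zero and variance $\sigma^2$. This is linear regression with the identity design. We wish to estimate $\beta\in\mathbb{R}^p$ under quadratic loss, knowing that its support lies in one of the models of a given family $\Omega$ of subsets of $\{1,\ldots,p\}$. The family expresses structural constraints, such as an ordering of the predictors, a grouping or a hierarchy.

Let $x_S$ denote the vector $x$ with the entries outside $S$ set to zero. The least squares estimator in a model $S$ is $y_S$, and the usual way to choose $S$ is to solve
\begin{equation}\label{eq:pls}
\min_S\left\{\|y-y_S\|^2+Pen(S)\right\}
\end{equation}
for some complexity penalty $Pen$.

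The Gaussian theory of such criteria is well developed. Birg\'e \& Massart (2001) gave general risk bounds. For complete variable selection, the minimax rates were found by Abramovich \& Grinshtein (2010) and Rigollet \& Tsybakov (2011), among others. Abramovich \& Grinshtein (2013) treated arbitrary constraints and observed that these enter the risk bounds only through the number $m(k)$ of admissible models of size $k$. Their MAP selector, which has the form (\ref{eq:pls}), has risk of order $\sigma^2\max\{k,\ln m(k)\}$. For nearly-orthogonal designs their minimax lower bound matches this up to a factor $\ln k$, which they conjectured to be removable.

Less is known for other noise distributions. Baraud (2000) obtained oracle inequalities under moment conditions, and Averkamp \& Houdr\'e (2003) studied thresholding. The closest results to ours are those of Comminges {\em et al.} (2021) for complete variable selection in (\ref{eq:model}). Over classes of noise distributions with tails $e^{-u^\alpha}$ and $u^{-\nu}$, they found the minimax rates $k\ln^{2/\alpha}(ep/k)$ and $k(p/k)^{2/\nu}$, and attained them by least squares with a sorted $l_1$ penalty. Thus, without constraints, heavy tails change the rate but give no reason to abandon least squares. Peng, Prasadan \& Neykov (2026) allow general constraint sets, but in a different setting, with repeated observations and a worst case over all noise distributions of bounded variance.

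In this paper we ask whether the Gaussian picture reflects the constraints or the noise. Does the number of admissible models still determine the risk? Is there always a penalty that makes (\ref{eq:pls}) minimax? We find that the number of models has to be replaced by
\begin{equation}\label{eq:W}
W(\Omega)=\E\max_{M\in\Omega}\|\epsilon_M\|^2 ,
\end{equation}
which gives the risk of the best criterion (\ref{eq:pls}) within absolute constants. For noise with regular tails, $W(\Omega)$ is also the minimax rate for every $\Omega$ precisely when the noise is sub-Gaussian. Otherwise there are constraints under which every penalty loses an unbounded factor. For Laplace noise the largest possible loss is of order exactly $\log^*k$, and for Student noise it is $(\ln k)^{1+o(1)}$. For polynomial tails, therefore, the analogue of the above conjecture is false.

The lower bounds use a prior built from an independent copy of the noise. Its analysis is a multiscale version of the truncated second moment argument by which Mossel {\em et al.} (2022) proved the spread lemma of Alweiss {\em et al.} (2021). The matching examples use constraints under which the positions of many small coefficients form an error-correcting code for the positions of a few large ones.

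Section \ref{sec:pls} defines the estimators and the noise classes. Section \ref{sec:main} gives the risk bounds and their consequences for three types of tails. Section \ref{sec:rem} lists what remains open. The proofs are collected in the Appendix.

\section{Least squares model selection under structural constraints}\label{sec:pls}
Let $k=\max_{M\in\Omega}|M|\geq1$, and let $\cB(\Omega)$ be the set of vectors whose support is contained in some $M\in\Omega$. Requiring the support to equal $M$ would not change any maximal risk, since the risk of an estimator is lower semicontinuous in $\beta$. The minimax risk is
$$
R(\Omega)=\inf_{\tilde\beta}\sup_{\beta\in\cB(\Omega)}\E\|\tilde\beta-\beta\|^2 .
$$

By a {\em penalty} we mean any function $Pen$ from the subsets of $\{1,\ldots,p\}$ to $(-\infty,\infty]$ that is not identically infinite. It may depend on $\Omega$ and $f$, but not on the data. It need not be a function of the model size, and it may allow inadmissible models. Let $\hat M$ solve (\ref{eq:pls}), with ties broken in any measurable way, and put
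$$
R_{pen}(\Omega)=\inf_{Pen}\sup_{\beta\in\cB(\Omega)}\E\|y_{\hat M}-\beta\|^2 .
$$
The infimum covers AIC, BIC, RIC and the MAP selectors of Abramovich \& Grinshtein (2013) for all priors.

We assume that $f$ is positive, even and non-increasing on $[0,\infty)$, and that it satisfies one of two conditions.

\medskip\noindent
{\bf (E)} {\em Exponential-type tails.} $f=f(0)e^{-V}$, where $V(1)>0$ and, for some $0<a\leq b<\infty$,
$$
t^aV(u)\leq V(tu)\leq t^bV(u)\qquad\mbox{for all } t,u\geq1 .
$$
{\bf (P)} {\em Polynomial tails.} $f(u)\asymp(1+|u|)^{-\nu-1}$ for some $\nu>2$.

\medskip\noindent
Condition (E) holds for the logistic density and for $V(u)=|u|^\alpha$ with any $\alpha>0$, which includes the Gaussian and Laplace cases. Condition (P) holds for Student densities with $\nu>2$ degrees of freedom.

Write $Q(u)=\PP(|\epsilon_1|>u)$. The noise is {\em sub-Gaussian} if $Q(u)\leq Ce^{-cu^2}$ for all $u>0$. Here and below $c$ and $C$ are positive constants that depend only on $f$ and may change from line to line. The same applies to the constants in $\asymp$. Finally, put $\tow(1)=2$ and $\tow(i+1)=2^{\tow(i)}$, and let $\log^*k$ be the smallest $i\geq1$ with $k\leq\tow(i)$.

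\section{Main results}\label{sec:main}
\subsection{Risk bounds}\label{subsec:bounds}
We begin with the best risk that a penalty can achieve. This result needs neither (E) nor (P).

\begin{theorem}[risk of penalized least squares]\label{th:pen}
For every family $\Omega$,
$$
\tfrac16\,W(\Omega)\leq R_{pen}(\Omega)\leq5\,W(\Omega).
$$
The upper bound is attained by unpenalized least squares over $\Omega$.
\end{theorem}

In particular, $R(\Omega)\leq5W(\Omega)$. The next theorem limits what any other estimator can gain.

\begin{theorem}[minimax lower bound]\label{th:lower}
For every $p$ and every family $\Omega$ with largest model size $k$,
$$
R(\Omega)\geq
\begin{cases}
c\,W(\Omega)&\mbox{under (E), if the noise is sub-Gaussian},\\
c\,W(\Omega)/\log^*k&\mbox{under (E)},\\
c\,W(\Omega)/\ln(2k)&\mbox{under (P)}.
\end{cases}
$$
\end{theorem}

The factors in the last two lines cannot be dropped.

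\begin{theorem}[constraints that defeat every penalty]\label{th:gap}
Assume (E) or (P), and suppose that the noise is not sub-Gaussian. For every integer $d\geq2$ there exist $p$, a family $\Omega$ of models of a common size $k$, and a data-driven subset $\hat M$ such that
$$
\sup_{\beta\in\cB(\Omega)}\E\|y_{\hat M}-\beta\|^2\leq C\,W(\Omega)/d .
$$
Under (E) with $V(u)=O(u^\alpha)$ as $u\to\infty$ for some $\alpha<2$, one can have $\log^*k\leq Cd$. Under (P), one can have $\ln k\leq Cd\ln d$.
\end{theorem}

The estimator in Theorem \ref{th:gap} still selects a subset and fits it by least squares. Only the selection criterion differs from (\ref{eq:pls}).

The construction can be described informally as follows. The predictors form $d$ blocks. From an early block a model takes few predictors, each chosen from a long list, so that the noise can imitate large coefficients there. From a late block it takes many predictors, each from a short list. All blocks contribute equally to $W(\Omega)$. The positions allowed in a block form a codeword that identifies the choices made in all earlier blocks. If the signal in block $i$ is appreciable, then counting the moderately large observations in that block narrows the codeword down to a short list, and with it the support in blocks $1,\ldots,i-1$. One therefore pays only for the last block with an appreciable signal.

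\subsection{Minimaxity of penalized least squares}\label{subsec:minimax}
Define the worst-case inefficiency of least squares model selection by
$$
G(k)=\sup\frac{R_{pen}(\Omega)}{R(\Omega)},
$$
where the supremum is over all $p$ and all families of models of size at most $k$. This function is non-decreasing and at least one. Theorems \ref{th:pen}--\ref{th:gap} give the following characterization.

\begin{corollary}[universal minimaxity]\label{cor:iff}
Assume (E) or (P). Then $G$ is bounded if and only if the noise is sub-Gaussian.
\end{corollary}

We now look at three types of tails in turn.

\medskip\noindent
{\bf 1. Sub-Gaussian tails.}
Here $R(\Omega)\asymp R_{pen}(\Omega)\asymp W(\Omega)$ for all $\Omega$. Even so, $W(\Omega)$ need not be a function of the numbers of models. Among exponential power distributions, this property singles out the Gaussian one.

\begin{corollary}[the role of the number of models]\label{cor:count}
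Let $V(u)=|u|^\alpha$.
\begin{enumerate}
\item If $\alpha=2$, then $R(\Omega)\asymp k+\ln|\Omega|$ for all $\Omega$.
\item If $\alpha\neq2$, then for every $k$ there are two families, consisting of the same number of models of size $k$, whose minimax risks differ by a factor of at least $ck^{|2/\alpha-1|}$.
\end{enumerate}
\end{corollary}

As a by-product, the first part gives the conjectured form of the Gaussian lower bound of Abramovich \& Grinshtein (2013) for orthogonal designs.

\medskip\noindent
{\bf 2. Heavier exponential-type tails.}
In this case the order of $G$ is determined exactly.

\begin{corollary}\label{cor:exp}
Assume (E) with $V(u)=O(u^\alpha)$ for some $\alpha<2$. Then $G(k)\asymp\log^*k$.
\end{corollary}

Thus for Laplace noise the number of models leaves the minimax risk undetermined by a factor of order $k$, whereas $W(\Omega)$ determines it within a factor $\log^*k$.

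\medskip\noindent
{\em Example: tree-based selection.}
Let $\Omega$ consist of the rooted subtrees with $k$ nodes of a binary tree with $k$ generations. Since $|\Omega|\leq4^k$, the Gaussian minimax risk is of order $k$, as for ordered selection. Now let $V(u)=|u|^\alpha$ with $\alpha<2$. Applying Theorem \ref{th:lower} to the family of singletons of $\Gamma=\bigcup_{M\in\Omega}M$ gives, for any $\Omega$,
\begin{equation}\label{eq:single}
R(\Omega)\geq c\,\E\max_{j\in\Gamma}\epsilon_j^2\geq c\,(\ln(e|\Gamma|))^{2/\alpha}.
\end{equation}
For the tree, $|\Gamma|=2^k-1$. On the other hand, $\|\epsilon_M\|^\alpha\leq\sum_{j\in M}|\epsilon_j|^\alpha$, so $\PP(\max_M\|\epsilon_M\|^\alpha>t)\leq C^ke^{-t/2}$ and $W(\Omega)\leq Ck^{2/\alpha}$. Hence $R(\Omega)\asymp k^{2/\alpha}$. Under Laplace noise tree-based selection costs $k^2$, while ordered selection still costs $k$.

\medskip\noindent
{\bf 3. Polynomial tails.}
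Here a logarithmic factor is unavoidable.

\begin{corollary}\label{cor:pol}
Assume (P). Then $c\ln k/\ln\ln k\leq G(k)\leq C\ln k$ for all $k\geq16$.
\end{corollary}

\medskip
So far the model size has been bounded in advance. For log-concave noise this is unnecessary. Let $\Omega[l]=\{M\in\Omega:|M|\leq l\}$.

\begin{proposition}[adaptation to the model size]\label{pr:adapt}
Let $f$ be log-concave. Take $Pen(M)=3W(\Omega[|M|])$ for $M\in\Omega$, and $Pen=\infty$ elsewhere. Then
$$
\sup_{\beta\in\cB(\Omega[l])}\E\|y_{\hat M}-\beta\|^2\leq C\,W(\Omega[l])
$$
simultaneously for all $l$ such that $\Omega[l]$ contains a non-empty model.
\end{proposition}

If (E) also holds, this single estimator is minimax up to a factor $C\log^*l$ for every such $l$, and up to a constant if the noise is sub-Gaussian. Its penalty can be evaluated by applying the least squares search to simulated noise, without counting the models.

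\section{Concluding remarks}\label{sec:rem}
We have shown that $W(\Omega)$ describes least squares model selection under any structural constraints, and have measured how far it can be from the minimax risk. The families in Theorem \ref{th:gap} are designed for the purpose. They show that no general theorem can remove the factors in Theorem \ref{th:lower}, but we do not suggest that such a loss occurs for the usual hierarchical constraints.

Several questions remain. For polynomial tails our bounds on $G(k)$ differ by a factor $\ln\ln k$. Theorem \ref{th:pen} concerns the least squares criterion, and we do not know whether a penalized likelihood based on $f$ is minimax for every $\Omega$. We have also treated only the identity design. With non-Gaussian noise even an orthogonal design cannot in general be reduced to (\ref{eq:model}), and designs that spread each predictor over many observations can give faster rates (see Comminges {\em et al.}, 2021, Section 2).

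\section{Appendix}
\subsection{Proof of Theorem \ref{th:pen}}
Put $Z=\max_{M\in\Omega}\|\epsilon_M\|$, so that $W(\Omega)=\E Z^2$. For any selected set $\hat M$,
\begin{equation}\label{eq:loss}
\|y_{\hat M}-\beta\|^2=\|\epsilon_{\hat M}\|^2+\|\beta\|^2-\|\beta_{\hat M}\|^2 .
\end{equation}

Let $\hat M$ maximize $\|y_S\|$ over $S\in\Omega$, and let $\beta$ be supported in $M\in\Omega$. Then
$\|y_{M\setminus\hat M}\|\leq\|y_{\hat M\setminus M}\|=\|\epsilon_{\hat M\setminus M}\|\leq Z$. Hence $\|\beta_{M\setminus\hat M}\|\leq2Z$, and the loss (\ref{eq:loss}) is at most $5Z^2$.

For the lower bound, take a penalty with finite maximal risk $\rho$. We may assume that $\min_SPen(S)=0$. The function
$$
\Phi(x)=\max_S\left\{\|x_S\|^2-Pen(S)\right\}
$$
is non-negative and non-decreasing in each $|x_j|$, and $\hat M$ attains the maximum for $x=y$. In particular, $Pen(\hat M)\leq\|y_{\hat M}\|^2$. Fix $\theta\in\cB(\Omega)$ and generate the data from $\beta=\theta/2$. By (\ref{eq:loss}),
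$$
\Phi(\theta)\geq4\|\beta_{\hat M}\|^2-\|y_{\hat M}\|^2
\geq2\|\beta_{\hat M}\|^2-2\|\epsilon_{\hat M}\|^2
=2\|\beta\|^2-2\|y_{\hat M}-\beta\|^2 .
$$
Taking expectations gives the deterministic inequality $\Phi(\theta)\geq\|\theta\|^2/2-2\rho$ for all $\theta\in\cB(\Omega)$. Now generate the data from $\beta=0$. The loss is
$$
\|\epsilon_{\hat M}\|^2\geq\Phi(\epsilon)\geq\max_{M\in\Omega}\Phi(\epsilon_M)\geq Z^2/2-2\rho .
$$
Hence $\rho\geq W(\Omega)/2-2\rho$. \hfill$\Box$

\subsection{Two lemmas on the noise}
From now on we set $\nu=3$ when (E) holds.

\begin{lemma}\label{lem:tail}
Under (E) or (P), for all $t,u\geq1$,
\begin{equation}\label{eq:tail}
Q(tu)\leq Ct^{-\nu}Q(u),\qquad \E\,\epsilon_1^2\,\I\{|\epsilon_1|>u\}\leq Cu^2Q(u).
\end{equation}
Under (E), moreover, $ce^{-2^bV(u)}\leq Q(u)\leq Ce^{-V(u)/2}$ for $u\geq1$. In particular, under (E) the noise is sub-Gaussian if and only if $\inf_{u\geq1}V(u)/u^2>0$.
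\end{lemma}

\begin{proof}
Under (P) we have $Q(u)\asymp u^{-\nu}$ for $u\geq1$. Under (E),
$$
Q(tu)=2f(0)t\int_u^\infty e^{-V(tx)}dx\leq te^{-(t^a-1)V(1)}Q(u)\leq Ct^{-3}Q(u).
$$
The second bound in (\ref{eq:tail}) follows from the first, since its left side equals $u^2Q(u)+\int_u^\infty2xQ(x)dx$. Finally, under (E), $Q(u)\geq2uf(2u)$ and $Q(u)\leq2f(0)e^{-V(u)/2}\int_0^\infty e^{-V/2}$.
\end{proof}

For $0<\delta\leq1/2$ and an integer $\ell\geq0$, let $g_\ell$ be the density of the sum of $\epsilon_1$ and an independent uniform variable on $[\delta2^\ell,\delta2^{\ell+1}]$. Put
$$
K_\ell=\int g_\ell^2/f,\qquad \eta_\ell=Q(2^\ell)K_\ell .
$$

\begin{lemma}\label{lem:eta}
There are $\delta$ and $\ell_0\geq0$, depending only on $f$, such that $\eta_\ell\leq10^{-4}$ for all $\ell\geq\ell_0$. Under (E) they can be chosen so that also $\eta_\ell\leq e^{-V(2^\ell)/3}$ for all $\ell\geq\ell_0$.
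\end{lemma}

\begin{proof}
We choose $\delta$ first, and then $\ell_0$ with $\delta2^{\ell_0}\geq1$.

Assume (P) and put $v=\delta2^\ell\geq1$. If $|x|\leq4v$, then $g_\ell(x)\leq1/v$ and $f(x)\geq cv^{-\nu-1}$. If $|x|>4v$, then $g_\ell(x)\leq f(x/2)\leq Cf(x)$. Thus $g_\ell/f\leq Cv^\nu$ everywhere. It follows that $K_\ell\leq Cv^\nu$ and $\eta_\ell\leq C\delta^\nu$, and it suffices to take $\delta$ small.

Assume (E), and fix $\kappa\in(0,1)$ with $(1+\kappa)^b\leq3/2$. Let $v\geq1$. Considering separately the cases $v\leq\kappa|x|$ and $v>\kappa|x|$, we get
$$
V(x+v)\leq\tfrac32V(x)+C_1V(v),\qquad C_1=(1+1/\kappa)^b .
$$
Therefore
$$
\int\frac{f(x)^2}{f(x+v)}\,dx=f(0)\int e^{-2V(x)+V(x+v)}dx\leq Ce^{C_1V(v)} .
$$
By Jensen's inequality and (E),
$K_\ell\leq Ce^{C_1V(\delta2^{\ell+1})}\leq Ce^{C_1(2\delta)^aV(2^\ell)}$.
Choose $\delta$ with $C_1(2\delta)^a\leq1/12$. Lemma \ref{lem:tail} then gives $\eta_\ell\leq Ce^{-5V(2^\ell)/12}$, and both claims hold for large $\ell_0$.
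\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
Fix an estimator $\tilde\beta$ with finite maximal risk $\rho$ over $\cB(\Omega)$. We bound $W(\Omega)$ in terms of $\rho$. Giving the coefficients of a largest model independent uniform priors on $[0,1]$ shows that
\begin{equation}\label{eq:rhok}
\rho\geq ck ,
\end{equation}
where $c>0$ is the Bayes risk for one coordinate. Take $\delta$ and $\ell_0$ from Lemma \ref{lem:eta}. We are free to increase $\ell_0$ by an amount that depends only on $f$.

For a finite non-empty set $J$ of integers $\ell\geq\ell_0$, which we call levels, define
$$
w_J(x)=\max\{4^\ell:\ \ell\in J,\ |x|>2^\ell\},\qquad
U_J=\max_{M\in\Omega}\sum_{j\in M}w_J(\epsilon_j),
$$
with $\max\emptyset=0$. For $\lambda>0$ put $\Sigma=\sum_{\ell\in J}\eta_\ell e^{\lambda4^\ell}$, and let $w_0=\min_{\ell\in J}4^\ell$. The next lemma says that if the noise often contains a large admissible pattern, then a shrunken copy of that pattern cannot be estimated.

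\begin{lemma}\label{lem:plant}
For all $\lambda>0$ and $t\geq16\rho/\delta^2$,
$$
\PP(U_J\geq t)\leq4\exp\left\{\Sigma\,(t/w_0+1)-\lambda t/2\right\}.
$$
\end{lemma}

\begin{proof}
Suppose that $\omega=\PP(U_J\geq t)>0$. Let $\xi$ be an independent copy of $\epsilon$, and condition on the event $\max_M\sum_{j\in M}w_J(\xi_j)\geq t$. By a fixed rule, choose an inclusion-minimal set $S$ that is contained in an admissible model and satisfies $\sum_{j\in S}w_J(\xi_j)\geq t$. By minimality, $|S|\leq t/w_0+1$, and for $j\in S$ we have $w_J(\xi_j)=4^{s_j}$ with $s_j\in J$. Call $s=(S,(s_j)_{j\in S})$ a pattern, and let $\pi$ be its conditional distribution.

Given $s$, draw $\beta_j$, $j\in S$, independently and uniformly from $[\delta2^{s_j},\delta2^{s_j+1}]$, and set the other coefficients to zero. Then $\beta\in\cB(\Omega)$. The resulting law $\PP_s$ of $y$ has density $L_s=\prod_{j\in S}g_{s_j}(y_j)/f(y_j)$ with respect to the law $\PP_0$ of pure noise. Define
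$$
D_s=\Big\{y:\ \sum_{j\in S}(\delta2^{s_j}-\tilde\beta_j)_+^2+\sum_{j\notin S}\tilde\beta_j^2\leq2\rho\Big\}.
$$
The sum in this definition is at most $\|\tilde\beta-\beta\|^2$, so $\PP_s(D_s)\geq1/2$ by Markov's inequality.

Write $s\sim s'$ if $D_s\cap D_{s'}\neq\emptyset$. At a point of this intersection, the inequality $\delta2^{s'_j}\leq(\delta2^{s'_j}-\tilde\beta_j)_++|\tilde\beta_j|$ gives $\delta^2\sum_{j\in S'\setminus S}4^{s'_j}\leq8\rho$. Consequently,
\begin{equation}\label{eq:overlap}
s\sim s'\quad\mbox{implies}\quad\sum_{j\in S\cap S'}4^{s'_j}\geq t/2 .
\end{equation}
By the Cauchy--Schwarz inequality,
$$
\frac14\leq\Big(\E_0\sum_s\pi(s)L_s\I_{D_s}\Big)^2\leq\sum_{s\sim s'}\pi(s)\pi(s')\,\E_0L_sL_{s'} .
$$
Moreover,
$$
\E_0L_sL_{s'}=\prod_{j\in S\cap S'}\int\frac{g_{s_j}g_{s'_j}}{f}
\leq\prod_{j\in S\cap S'}\sqrt{K_{s_j}K_{s'_j}}
\leq\frac12\prod_{j\in S\cap S'}K_{s_j}+\frac12\prod_{j\in S\cap S'}K_{s'_j}.
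$$
The relation $\sim$ is symmetric, so the two products contribute equally to the sum. Using (\ref{eq:overlap}), we obtain
$$
\frac14\leq e^{-\lambda t/2}\sum_s\pi(s)\sum_{s'}\pi(s')\prod_{j\in S\cap S'}K_{s'_j}e^{\lambda4^{s'_j}} .
$$
If $s'$ is the pattern of $\xi$, then $|\xi_j|>2^{s'_j}$ for $j\in S'$. Removing the conditioning on $\xi$ at the cost of a factor $1/\omega$, we see that for fixed $s$ the inner sum is at most
$$
\frac1\omega\,\E\prod_{j\in S}\Big(1+\sum_{\ell\in J}K_\ell e^{\lambda4^\ell}\I\{|\xi_j|>2^\ell\}\Big)=\frac{(1+\Sigma)^{|S|}}{\omega}.
$$
Since $|S|\leq t/w_0+1$, the lemma follows.
\end{proof}

Let $\ell_-$ and $\ell_+$ be the smallest integers $\ell\geq\ell_0$ with $4^\ell\geq\rho/k$ and $4^\ell\geq16\rho/\delta^2$, respectively. Then $\ell_-\leq\ell_+$, and by (\ref{eq:rhok}),
\begin{equation}\label{eq:range}
k4^{\ell_-}\leq C\rho,\qquad4^{\ell_+}\leq C\rho,\qquad\ell_+-\ell_-\leq C\ln(2k).
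\end{equation}
Recall that $\Gamma=\bigcup_{M\in\Omega}M$. For any partition of $\{\ell_-,\ldots,\ell_+-1\}$ into sets $J$,
\begin{equation}\label{eq:split}
\max_{M\in\Omega}\|\epsilon_M\|^2\leq k4^{\ell_-}+\sum_{j\in\Gamma}\epsilon_j^2\,\I\{|\epsilon_j|>2^{\ell_+}\}+4\sum_JU_J .
\end{equation}

To bound the middle term, apply Lemma \ref{lem:plant} with $J=\{\ell_+\}$, $t=4^{\ell_+}$ and $\lambda=t^{-1}\ln(1/\eta_{\ell_+})$. Then $\Sigma=1$ and
$$
\PP\Big(\max_{j\in\Gamma}|\epsilon_j|>2^{\ell_+}\Big)\leq4e^2\sqrt{\eta_{\ell_+}}<\frac12 .
$$
Hence $|\Gamma|\,Q(2^{\ell_+})\leq\ln2$. By (\ref{eq:tail}) and (\ref{eq:range}), the middle term has expectation at most $C\rho$.

Next, suppose that for a set $J$ there is a $\lambda$ with
\begin{equation}\label{eq:good}
\lambda\geq c/\rho,\qquad\Sigma\leq\min\{1,\lambda w_0/4\}.
\end{equation}
Then Lemma \ref{lem:plant} gives $\PP(U_J\geq t)\leq4e^{1-\lambda t/4}$ for $t\geq16\rho/\delta^2$, so $\E U_J\leq C\rho$. By (\ref{eq:split}), a partition into $N$ sets satisfying (\ref{eq:good}) yields
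$$
W(\Omega)\leq C\rho\,(1+N).
$$
It remains to construct such a partition in each case.

\medskip\noindent
1. {\em Condition (E), sub-Gaussian noise.} By Lemma \ref{lem:tail}, $V(u)\geq c_0u^2$ for $u\geq1$ and some $c_0>0$. Put all levels in one set and take $\lambda=c_0/12$. Then $\Sigma\leq\sum_{\ell\geq\ell_0}e^{-c_04^\ell/4}$. For large $\ell_0$ we have $\Sigma\leq1\leq\lambda w_0/4$, and $\lambda\geq c/\rho$ by (\ref{eq:rhok}). Thus $N\leq1$.

\medskip\noindent
2. {\em Condition (E).} Since $V(2^{\ell+i})\geq2^{ai}V(2^\ell)$, Lemma \ref{lem:eta} allows us to take $\ell_0$ so large that $V(2^{\ell_0})\geq6(1+1/a)$ and
$$
e\sum_{h\geq\ell}\eta_h\leq e^{-V(2^\ell)/4}\qquad\mbox{for all }\ell\geq\ell_0 .
$$
Let $J=\{\ell,\ldots,\ell+n-1\}$ lie below $\ell_+$, with $n\leq V(2^\ell)/6$. For $\lambda=4^{-(\ell+n-1)}\geq4^{-\ell_+}$,
$$
\Sigma\leq e^{-V(2^\ell)/4}\leq4^{-n}=\lambda w_0/4 ,
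$$
so (\ref{eq:good}) holds.

Starting at $\ell_-$, form consecutive intervals, giving the interval that starts at $\ell$ the length $\lfloor V(2^\ell)/6\rfloor$. Cut the last one off at $\ell_+-1$. Let $n_1,n_2,\ldots$ be the lengths before cutting. Then $an_1\geq1$. The $(i+1)$-th interval starts at a level at least $\ell_0+n_i$, so
$$
n_{i+1}\geq\lfloor2^{an_i}V(2^{\ell_0})/6\rfloor\geq2^{an_i}/a .
$$
It follows that $an_{i+1}\geq\tow(i)$. By (\ref{eq:range}), $N\leq C\log^*k$.

\medskip\noindent
3. {\em Condition (P).} Use the singletons $J=\{\ell\}$ with $\lambda=4^{-\ell}\geq4^{-\ell_+}$. Then $\Sigma=e\eta_\ell\leq1/4=\lambda w_0/4$, and $N\leq C\ln(2k)$ by (\ref{eq:range}). \hfill$\Box$

\subsection{Proof of Theorem \ref{th:gap}}
All constants in this proof are independent of $d$.

\medskip\noindent
1. {\em Parameters.} Put $A=d^{1/(\nu-2)}$ and $\gamma=1/(dA^2)$. Fix $v_*\geq1$ with $Q(v_*)\leq1/3$. Starting from $u_d=v_*\sqrt d$, choose positive thresholds $u_{d-1},\ldots,u_1$ so that
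\begin{equation}\label{eq:growth}
\frac{u_{i-1}^2}{\ln(2e/Q(u_{i-1}))}\geq100\,\gamma^{-4}L_iu_i^2,\qquad i=2,\ldots,d,
\end{equation}
where $v_i=u_i/\sqrt d$ and $L_i=Q(v_i)/Q(u_i)\geq1$. This is possible because the noise is not sub-Gaussian, so that the left side is an unbounded function of $u_{i-1}$. Note that $u_1>\cdots>u_d$. Define
$$
T=u_1^2/\gamma,\qquad n_i=\lceil T/u_i^2\rceil,\qquad N_i=\lceil1/Q(u_i)\rceil .
$$
Then
\begin{equation}\label{eq:sizes}
T\leq n_iu_i^2\leq2T,\qquad1\leq N_iQ(u_i)\leq2 .
\end{equation}
By (\ref{eq:growth}) and (\ref{eq:sizes}),
\begin{equation}\label{eq:ni}
n_i\geq50\,\gamma^{-4}L_i\,n_{i-1}\ln(eN_{i-1}),\qquad i=2,\ldots,d .
\end{equation}
Both $n_i$ and $n_i\ln(eN_i)$ therefore at least double at each step. Hence
\begin{equation}\label{eq:H}
k:=\sum_{i=1}^dn_i\leq2n_d\leq4T,\qquad
H_i:=\sum_{h<i}n_h\ln(eN_h)\leq\frac{\gamma^4n_i}{25L_i}.
\end{equation}

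\medskip\noindent
2. {\em The family.} The predictors form disjoint blocks $B_1,\ldots,B_d$. Block $B_i$ consists of $n_i$ cells. Its $r$-th cell consists of two halves $B_{i,r}^{+1}$ and $B_{i,r}^{-1}$, each with $N_i$ predictors.

We define families $\cF_i$ of subsets of $B_1\cup\cdots\cup B_i$ recursively, starting from $\cF_0=\{\emptyset\}$. Assign to each $F\in\cF_{i-1}$ a codeword $z(F)\in\{-1,1\}^{n_i}$, so that
\begin{equation}\label{eq:code}
|\langle z(F),z(F')\rangle|\leq\gamma^2n_i/2\qquad\mbox{for }F\neq F' .
\end{equation}
Let $\cF_i$ consist of all sets obtained by adding to some $F\in\cF_{i-1}$ one predictor from each of the halves $B_{i,r}^{z_r(F)}$, $r=1,\ldots,n_i$.

The codewords exist. Indeed, $|\cF_{i-1}|=\prod_{h<i}N_h^{n_h}\leq e^{H_i}$. By Hoeffding's inequality and (\ref{eq:H}), independent uniform codewords violate (\ref{eq:code}) with probability at most $\exp(2H_i-\gamma^4n_i/8)<1$.

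Set $\Omega=\cF_d$. All its models have size $k$. Build a model block by block, taking from each prescribed half the predictor with the largest $|\epsilon_j|$. The prescribed halves in $B_i$ depend only on the noise in earlier blocks. So by (\ref{eq:sizes}),
\begin{equation}\label{eq:Wlow}
W(\Omega)\geq\sum_{i=1}^dn_iu_i^2\left\{1-(1-Q(u_i))^{N_i}\right\}\geq dT/2 .
\end{equation}

\medskip\noindent
3. {\em The selection rule.} For $i\geq2$ and $F\in\cF_{i-1}$ define the score
$$
\Lambda_i(F)=\sum_{r=1}^{n_i}z_r(F)\Big(\sum_{j\in B_{i,r}^{+1}}\I\{|y_j|>v_i\}-\sum_{j\in B_{i,r}^{-1}}\I\{|y_j|>v_i\}\Big).
$$
Let $\cL_i$ be the list of the $\lfloor2/\gamma^2\rfloor$ sets in $\cF_{i-1}$ with the highest scores, or all of them if there are fewer. Ties are broken in a fixed order. Call block $i\geq2$ {\em flagged} if $\max_F\Lambda_i(F)\geq4\gamma n_i$. Let $\hat\imath$ be the index of the last flagged block, with $\hat\imath=1$ if there is none. Select
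$$
\hat M=\bigcup_{i=1}^d\{j\in B_i:|y_j|>Au_i\}\ \cup\ \{j\in B_{\hat\imath}:|y_j|>u_{\hat\imath}\}\ \cup\ \bigcup_{i=2}^d\bigcup_{F\in\cL_i}F .
$$
We show that $y_{\hat M}$ has risk at most $CT$. Together with (\ref{eq:Wlow}), this proves the first assertion.

\medskip\noindent
4. {\em Decoding.} Let $\beta$ be supported in $M\in\Omega$. Fix $i\geq2$, and put $F_i=M\cap(B_1\cup\cdots\cup B_{i-1})$. Let $j_r$ be the element of $M$ in the $r$-th cell of $B_i$, and let
$$
\mu_r=\PP(|y_{j_r}|>v_i)-Q(v_i).
$$
Since $f$ is symmetric and unimodal, $0\leq\mu_r\leq1$. If $|\beta_{j_r}|>2v_i$, then $\mu_r\geq1-\frac32Q(v_i)\geq\frac12$. The expected scores satisfy
\begin{equation}\label{eq:score}
\E\Lambda_i(F)=\sum_rz_r(F)z_r(F_i)\mu_r\leq\sum_r\mu_r=\E\Lambda_i(F_i).
\end{equation}

At most $2/\gamma^2$ sets $F$ have $\E\Lambda_i(F)\geq\gamma n_i$. This is the argument of the Johnson (1962) bound. If there are $s$ such sets, then summing their expected scores and using the Cauchy--Schwarz inequality and (\ref{eq:code}) gives
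$$
(s\gamma n_i)^2\leq n_i\Big\|\sum_Fz(F)\Big\|^2\leq n_i\left(sn_i+s^2\gamma^2n_i/2\right),
$$
whence $s\leq2/\gamma^2$.

Let $\cG$ be the event that $|\Lambda_i(F)-\E\Lambda_i(F)|\leq\gamma n_i$ for all $i\geq2$ and $F\in\cF_{i-1}$. Each score is a signed sum of independent indicators, with variance at most $2n_iN_iQ(v_i)+n_i\leq5n_iL_i$. Bernstein's inequality, (\ref{eq:H}) and (\ref{eq:ni}) give
\begin{equation}\label{eq:bad}
\PP(\cG^c)\leq\sum_{i=2}^d2\exp\Big(H_i-\frac{\gamma^2n_i}{11L_i}\Big)
\leq\sum_{i=2}^d2\exp\Big(-\frac{\gamma^2n_i}{20L_i}\Big)\leq2de^{-2/\gamma^2}\leq\gamma .
\end{equation}
On $\cG$ the following statements hold for every $i\geq2$.
\begin{itemize}
\item[(a)] If block $i$ is flagged, then $F_i\in\cL_i$. Indeed, (\ref{eq:score}) gives $\E\Lambda_i(F_i)\geq3\gamma n_i$, so $\Lambda_i(F_i)\geq2\gamma n_i$. Every $F$ that scores at least as high as $F_i$ has $\E\Lambda_i(F)\geq\gamma n_i$, and there are at most $2/\gamma^2$ such sets.
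\item[(b)] If block $i$ is not flagged, then $\sum_r\mu_r\leq5\gamma n_i$. Hence at most $10\gamma n_i$ coefficients in $B_i$ exceed $2v_i$ in absolute value.
\end{itemize}

\medskip\noindent
5. {\em The risk.} The loss equals $\|\epsilon_{\hat M}\|^2+\|\beta_{M\setminus\hat M}\|^2$. Since $y_j=\epsilon_j$ outside $M$,
$$
\|\epsilon_{\hat M}\|^2\leq\|\epsilon_M\|^2+\sum_{i=1}^d\sum_{j\in B_i}\epsilon_j^2\,\I\{|\epsilon_j|>Au_i\}+\max_i\Xi_i+\sum_{i=2}^d\sum_{F\in\cL_i}\|\epsilon_F\|^2,
$$
where $\Xi_i=\sum_{j\in B_i}\epsilon_j^2\,\I\{u_i<|\epsilon_j|\leq Au_i\}$. Each of the four terms has expectation at most $CT$:
\begin{itemize}
\item The first has expectation $\sigma^2k\leq4\sigma^2T$.
\item By (\ref{eq:tail}) and (\ref{eq:sizes}), the second has expectation at most $CdA^{2-\nu}T=CT$.
\item Similarly $\E\Xi_i\leq CT$, and $\mathrm{Var}\,\Xi_i\leq A^2u_1^2\,\E\Xi_i\leq CT^2/d$. Therefore $\E\max_i\Xi_i\leq CT+(\sum_i\mathrm{Var}\,\Xi_i)^{1/2}\leq CT$.
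\item The list $\cL_i$ depends only on the observations in $B_i$, while its members lie in earlier blocks and have at most $H_i$ elements each. By independence and (\ref{eq:H}), the last term has expectation at most $\sigma^2\sum_i2\gamma^{-2}H_i\leq\sigma^2k$.
\end{itemize}

Now consider the omitted coefficients. If $j\in B_i\cap(M\setminus\hat M)$, then $\beta_j^2\leq2A^2u_i^2+2\epsilon_j^2$. If moreover $i=\hat\imath$, then $\beta_j^2\leq2u_i^2+2\epsilon_j^2$. By (\ref{eq:sizes}), we always have
$$
\|\beta_{M\setminus\hat M}\|^2\leq2\|\epsilon_M\|^2+4T/\gamma .
$$
On $\cG$ a better bound holds. By (a), no element of $M$ in a block $i<\hat\imath$ is omitted. Apart from the terms $2\epsilon_j^2$, block $\hat\imath$ contributes at most $4T$. By (b), each block $i>\hat\imath$ contributes at most
$$
4v_i^2n_i+20\gamma A^2n_iu_i^2\leq48T/d .
$$
So on $\cG$ we have $\|\beta_{M\setminus\hat M}\|^2\leq2\|\epsilon_M\|^2+52T$. With (\ref{eq:bad}), this gives $\E\|\beta_{M\setminus\hat M}\|^2\leq2\sigma^2k+56T\leq CT$, as required.

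\medskip\noindent
6. {\em The model size.} By (\ref{eq:H}), $k\leq4u_1^2/\gamma$.

Assume (E) with $V(u)=O(u^\alpha)$, $0<\alpha<2$. By Lemma \ref{lem:tail}, the left side of (\ref{eq:growth}) is at least $cu_{i-1}^{2-\alpha}$. Here $1/\gamma=d^3\leq u_i^6$ and $L_i\leq1/Q(u_i)$, so the right side is at most $\exp(Cu_i^2)$. We may thus take $u_{i-1}=\exp(C'u_i^2)$ with a large constant $C'$. For large $d$ we then have $u_d\leq\tow(d)$ and $u_{i-1}\leq2^{2^{u_i}}$. Hence $u_1\leq\tow(3d)$ and $k\leq\tow(4d)$. The finitely many remaining values of $d$ affect only the constant.

Assume (P). Then $L_i\leq Cd^{\nu/2}$, $1/\gamma=d^{\nu/(\nu-2)}$, and $\ln(2e/Q(u))\leq C\ln(eu)$ for $u\geq1$. Take $u_{i-1}=d^Du_i$ with $D\geq1$, so that $\ln(eu_1)\leq CDd\ln d$. Condition (\ref{eq:growth}) then follows from
$$
d^{2D}\geq CD\,d^{\,2+\nu/2+4\nu/(\nu-2)},
$$
which holds for all $d\geq2$ if $D$ is a large constant. Hence $\ln k\leq Cd\ln d$. \hfill$\Box$

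\subsection{Proof of Corollary \ref{cor:count}}
Let $\alpha=2$. By Theorems \ref{th:pen} and \ref{th:lower}, $R(\Omega)\asymp W(\Omega)$. The inequality $e^{W(\Omega)/2}\leq\sum_M\E e^{\|\epsilon_M\|^2/2}\leq|\Omega|C^k$ gives $W(\Omega)\leq C(k+\ln|\Omega|)$.

For the converse we use Theorem 3.1(1) of Barvinok \& Samorodnitsky (2007). It states that, for independent standard logistic variables $\zeta_j$ and any non-empty family $\Omega$,
$$
\ln|\Omega|\leq\E\max_{M\in\Omega}\sum_{j\in M}\zeta_j .
$$
Since $\zeta_j$ is stochastically smaller than $C(1+\epsilon_j^2)$, we get $\ln|\Omega|\leq C(k+W(\Omega))$. Also $W(\Omega)\geq\sigma^2k$, and the first part follows.

Let $\alpha\neq2$, and take an integer $N$ with $\ln N\geq k^{\alpha/2}$. A model of $\Omega'$ takes one predictor from each of $k$ disjoint groups of size $N$. A model of $\Omega''$ takes $k-1$ fixed predictors and one of $N^k$ others. Both families have $N^k$ models of size $k$. Since $\E\max_{j\leq n}\epsilon_j^2\asymp(\ln(en))^{2/\alpha}$,
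$$
W(\Omega')\asymp k(\ln N)^{2/\alpha},\qquad W(\Omega'')\asymp(k\ln N)^{2/\alpha}.
$$
For $\alpha>2$ these are the minimax rates, by Theorems \ref{th:pen} and \ref{th:lower}. For $\alpha<2$ we have $R(\Omega')\leq5W(\Omega')$, while $R(\Omega'')\geq c(k\ln N)^{2/\alpha}$ by (\ref{eq:single}). \hfill$\Box$

\subsection{Proof of Proposition \ref{pr:adapt}}
Put $Z_h=\max_{M\in\Omega[h]}\|\epsilon_M\|$ and $W_h=\E Z_h^2$. Let $\beta$ be supported in $M\in\Omega[l]$. The definition of $\hat M$ gives
$$
\|y_{M\setminus\hat M}\|^2\leq\|\epsilon_{\hat M}\|^2+3W_l-3W_{|\hat M|}.
$$
Therefore
$$
\|y_{\hat M}-\beta\|^2\leq\|\epsilon_{\hat M}\|^2+2\|y_{M\setminus\hat M}\|^2+2\|\epsilon_M\|^2
\leq3\sum_h(Z_h^2-2W_h)_++6W_l+2\|\epsilon_M\|^2,
$$
where $h$ runs over the positive sizes that occur in $\Omega$. For these sizes $W_h\geq\sigma^2h$. If $Z_h^2>2W_h$, then $\E Z_h<Z_h/\sqrt2$, so $Z_h\leq4(Z_h-\E Z_h)$. Hence
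$$
(Z_h^2-2W_h)_+\leq\frac{4^6(Z_h-\E Z_h)^6}{(2W_h)^2}\leq\frac{C(Z_h-\E Z_h)^6}{h^2}.
$$
A log-concave distribution on the line satisfies a Poincar\'e inequality (Bobkov, 1999), and its products satisfy it with the same constant. Consequently, every 1-Lipschitz function of $\epsilon$ deviates from its mean by more than $t$ with probability at most $Ce^{-ct}$ (Gromov \& Milman, 1983). As $Z_h$ is 1-Lipschitz, $\E(Z_h-\E Z_h)^6\leq C$. Summing over $h$, the risk is at most $C+8W_l\leq CW_l$. \hfill$\Box$

\end{document}
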